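\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cF}{\mathcal{F}}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1}: }{\hfill$\blacksquare$\par\medskip}

\title{Outsourcing Independent Commodities at Private Prices:\\ One Hidden Commodity per Carrier Determines\\ the Optimal Profit up to a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Multi-Commodity Flow Problem with Outsourcing Decisions, a leader hires carriers for the first and third legs of routes through a hub network, knowing all their reservation prices. We study the expected profit of the best binding contract when these prices are private. Prices have finitely many scenarios and are independent across carriers and commodities, but a carrier's prices for one commodity may be arbitrarily correlated. Any side constraints are allowed under which dropping a route preserves feasibility. We prove that the scenarios of each carrier can be ranked so that disclosing all prices, except those of each carrier's highest-ranked commodity, raises the optimal profit by at most an absolute constant factor. Polynomially many incentive constraints thus give a constant-factor relaxation of a problem that has exponentially many. With $L$ equally likely scenarios per carrier and commodity, perfect information overstates the profit by a factor of at most $(5+\ln L)^2$, whatever the size of the network. The rankings come from an existence argument. We give explicit constant-factor formulations in two cases: a compact MILP when carriers are allocated in advance and there are no side constraints, and a convex program when all leg prices are independent and the legs of a route belong to different carriers.
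\end{abstract}

\section{Introduction}

\citet{FLZ} introduced the Multi-Commodity Flow Problem with Outsourcing Decisions (MCFOD). The owner of a hub network allocates carriers to non-hub nodes, offers them fees, and routes the commodities whose legs they accept. The central structural result of that paper is that the bilevel problem collapses to a single level, because the leader can pay exactly the reservation price of every leg it wants.

This argument needs perfect information, and its authors ask what happens without it. A carrier with private prices can overstate them, so it must be left a rent. Its problem also stops decomposing by commodity, since the leader can tie the terms for one commodity to the quotes for the others. With $L$ scenarios for each of $|R|$ commodities, the exact model has about $L^{2|R|}$ incentive constraints per carrier. We show that, up to a constant factor, the collapse survives for all but one commodity of each carrier.

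\paragraph{Our Contribution:} We assume risk-neutral parties and binding contracts. Price scenarios are finite and independent across carrier--commodity pairs, and feasible plans are closed under dropping routes.
\begin{itemize}
\item Rank the commodity scenarios of each carrier, and call \emph{hidden} the commodity whose realized scenario ranks highest. Let the leader buy every other commodity at its true reservation prices. For suitable rankings, this relaxation is within a factor $42^d$ of the optimum, where $d$ is the largest number of carriers on a route (Theorem~\ref{thm:main}). In the MCFOD, $d=2$. In our general model the factor must be exponential in $d$.
\item If every scenario has probability at least $1/L$, the perfect-information profit is at most $(5+\ln L)^d$ times the optimum (Corollary~\ref{cor:log}). One logarithm is unavoidable.
\item If the allocation is fixed before prices are quoted and there are no side constraints, a MILP of polynomial size gives the optimal profit, and an allocation, within constant factors (Theorem~\ref{thm:milp}).
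\item If all leg prices are independent and no carrier performs two legs of a route, the optimal profit is given within a factor $2^{O(d)}$ by a convex program with one variable per leg (Theorem~\ref{thm:formula}).
\end{itemize}
The constants are not optimized. We do not give a polynomial algorithm for the rankings of Theorem~\ref{thm:main}, or for constructing the contracts.

Section~\ref{sec:def} defines the problem and Section~\ref{sec:form} the relaxation. Section~\ref{sec:prop} proves the main theorem. Section~\ref{sec:expl} derives the two explicit formulations, and Section~\ref{sec:concl} lists open questions.

\paragraph{Literature Overview.}
Bilevel models of carrier compensation also appear in last-mile delivery \citep{Cerulli}, and \citet{Beck} survey bilevel optimization under uncertainty. With private prices the problem becomes one of mechanism design. \citet{Myerson} solved the case of one private parameter per agent. With several parameters, \citet{CDW12} reduce the problem to deterministic optimization, but in time polynomial in the number of types, which is exponential here. The programs of \citet{BMMP} also list all types, and their guarantee depends on a contention resolution scheme for the constraints.

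For independent item values, constant-factor bounds are known for unit-demand, additive and XOS buyers \citep{CHMS,BILW,CDW16,CZ17}; see \citet{Huang} for recent improvements and \citet{COZ} for programs of polynomial size. These results rely on special supply constraints. For downward-closed constraints on which agents are served, \citet{AFHH} obtain a logarithmic factor for a large class of preferences. Production costs, brokerage and complementary goods are treated in special settings by \citet{CZ19}, \citet{CLL} and \citet{Eden}. With correlated values, item and bundle prices lose an unbounded factor already for two goods \citep{HN}. We know of no earlier constant-factor bound of polynomial dimension that allows complementary multi-parameter agents, correlated blocks of parameters and arbitrary downward-closed constraints together.

We use several known ideas. Virtual prices, and the split into a favorite item and the rest, come from \citet{CDW16}. Lemma~\ref{lem:comp} builds on the surrogate types of \citet{HKM} and \citet{BH}. Lemma~\ref{lem:one} adapts the stopping argument of \citet{HJ} and the threshold argument behind prophet inequalities. The main new steps are a comparison lemma whose loss depends only on the number of carriers per route, and the construction of one ranking that passes all the tests of that lemma at once.

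\section{Problem definition}\label{sec:def}

\paragraph{Input Data:} There are finite sets of carriers $K$, commodities $R$ and \emph{routes} $E$. Route $e$ has net revenue $v_e$ and needs the carriers in $K_e\subseteq K$, where $|K_e|\le d$. A \emph{plan} is a set $S\subseteq E$, and $v(S)=\sum_{e\in S}v_e$. The feasible plans form a nonempty family $\cF$ that is closed under taking subsets.

The routes $E_k=\{e:k\in K_e\}$ of carrier $k$ are partitioned into \emph{blocks} $E_{kj}$, $j\in J_k$. Each block has a random \emph{scenario} $t_{kj}$ in a finite set $T_{kj}$, with known probabilities $f_{kj}(s)>0$. The scenario determines the reservation prices $x_{ke}\ge0$ of all routes $e\in E_{kj}$ in an arbitrary way. All scenarios are independent, and only carrier $k$ knows its \emph{type} $t_k=(t_{kj})_j$.

In the MCFOD, a route consists of a commodity $r$, an interhub arc, and a carrier for each outsourced leg. Its net revenue is $b^r$ minus the interhub cost, and $x_{ke}$ is the sum of the reservation prices of the legs that $k$ performs. One carrier may perform both legs. The blocks are the commodities. A plan is feasible if it has at most one route per commodity and uses at most one carrier at each non-hub node.

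For real price vectors $X=(X_k)_k$, let
\[
Z(X)=\max_{S\in\cF}\ \sum_{e\in S}\Big(v_e-\sum_{k\in K_e}X_{ke}\Big).
\]
By \citet[Section 4.1]{FLZ}, $Z(x)$ is the optimal MCFOD profit under perfect information.

\paragraph{Decisions of the leader:} The leader commits to a \emph{contract}, which maps the reported types to a random feasible plan and to payments. Suppose that $k$ reports $t$ and the others report truthfully. We write $p_k(t)$ for the expected payment to $k$, and $y_k(t)\in[0,1]^{E_k}$ for its \emph{usage}, the vector of probabilities that its routes are in the plan.

\paragraph{Decisions of the followers:} Knowing its type, a carrier either stays out or sends a report, and is then bound by the contract. Participating truthfully must be optimal:
\begin{equation}\label{eq:IC}
p_k(t)-y_k(t)\cdot x_k(t)\ \ge\ \max\{0,\ p_k(t')-y_k(t')\cdot x_k(t)\}\qquad\text{for all types }t,t'.
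\end{equation}

\begin{definition}[Outsourcing with private reservation prices]
$\OPT$ is the maximum of $\E[v(S)-\sum_kp_k(t_k)]$ over the contracts that satisfy \eqref{eq:IC}.
\end{definition}

\begin{rem}
\begin{enumerate}\item[]
\item By the revelation principle, $\OPT$ bounds the equilibrium profit of every procedure with voluntary participation, including posted fees and tenders.
\item The family $\cF$ can express capacities of arcs, hubs and carriers, single allocation to hubs, and a limit on the number of hubs used. It cannot express mandatory service or minimum quotas.
\end{enumerate}
\end{rem}

\begin{example}\label{ex:one}
Take one carrier and one route, with $v=2$ and price $2-1/i$, where $i$ is uniform on $\{1,\dots,L\}$. Then $\E Z(x)=\frac1L\sum_i1/i$. A posted fee is optimal \citep{Myerson}, and each fee $2-1/i$ earns $1/L$. Perfect information therefore overstates the profit by a factor greater than $\ln L$.
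\end{example}

\section{Single-Level Formulation and a Relaxation}\label{sec:form}

\subsection{Virtual prices}
$\OPT$ is the value of a finite linear program. Its dual has the following form.

\begin{lem}[\citealp{CDW16}]\label{lem:dual}
There are vectors $\Psi_k(t_k)\in\R^{E_k}$ such that $\E Z(\Psi)=\OPT$, and $\E[y\cdot\Psi_k]\le\E[p]$ for every pair of functions $(y,p)$ of $t_k$ that satisfies \eqref{eq:IC}.
\end{lem}
\begin{pf}
Dualize \eqref{eq:IC} with optimal multipliers. Payments are free variables, so they cancel. Hence $\E[p]$ minus the weighted sum of the slacks of carrier $k$ is a linear function of $y$ alone, which we write as $\E[y\cdot\Psi_k]$. This gives the inequality. The Lagrangian is maximized separately for each type profile, so its maximum is $\E Z(\Psi)$.
\end{pf}

We fix $\Psi$ from now on. It has exponential size and is used only in proofs.

\subsection{The hidden-commodity relaxation}
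A \emph{ranking} for carrier $k$ is a total order on the pairs $(j,s)$ with $j\in J_k$ and $s\in T_{kj}$. We omit the index $k$ when it is clear. The \emph{hidden block} $j^*$ is the block whose realized pair $(j,t_j)$ ranks highest. Let $A_j$ be the set of scenarios $s\in T_j$ for which $(j,s)$ outranks the realized pairs of all other blocks. Then $A_j$ is independent of $t_j$, and $j^*=j$ exactly when $t_j\in A_j$. Moreover, $A_j$ takes at most $|T_j|$ nonempty values.

The relaxation chooses a random feasible plan for every type profile. It also chooses a payment $p_k(j,A,s)$ for every nonempty value $A$ of $A_j$ and every $s\in A$. Let $\bar y_k(j,A,s)$ be the expected usage of block $j$ given $A_j=A$ and $t_j=s$, and let $x_{kj}(s)$ be the price vector of this block. The problem is
\begin{align}
(HC)\quad\max\ &\E\Big[v(S)-\sum_{k\in K}\Big(p_k(j^*,A_{j^*},t_{kj^*})+\sum_{e\in S\cap E_k\setminus E_{kj^*}}x_{ke}\Big)\Big]\nonumber\\
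\text{s.t. }\ &p_k(j,A,s)-\bar y_k(j,A,s)\cdot x_{kj}(s)\ge\max\{0,\ p_k(j,A,s')-\bar y_k(j,A,s')\cdot x_{kj}(s)\},\label{eq:HC}
\end{align}
for all $k,j,A$ and $s,s'\in A$. There are at most $\sum_{k,j}|T_{kj}|^3$ constraints \eqref{eq:HC}, and nothing else links different type profiles. Dualizing them leaves the deterministic problem $Z$, with true prices outside the hidden blocks.

\begin{thm}\label{thm:main}
In the model of Section~\ref{sec:def}, the value $V$ of $(HC)$ satisfies $\OPT\le V$ for all rankings. There are rankings for which
\[
\OPT\ \le\ V\ \le\ 42^{\,d}\,\OPT .
\]
\end{thm}

For the first inequality, take a contract and subtract from each payment the true cost of the non-hidden blocks. Averaging \eqref{eq:IC} for the types $(s,t_{-j})$ and $(s',t_{-j})$ over those $t_{-j}$ with $A_j=A$ gives \eqref{eq:HC}. This uses only misreports that change the hidden block and keep it hidden. Hence $V$ also bounds the profit of a leader who is \emph{told}, for every carrier, which block is hidden and the scenarios of all other blocks.

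\section{Solution Properties and Strength of the Relaxation}\label{sec:prop}

\subsection{From one carrier to many}
Fix a carrier. An \emph{offer} $\sigma$ consists of a cost $c_\sigma\ge0$ and a finite list of terms $(e,y,w)$, where $e\in E_k$, $y\ge0$ is a quantity and $w\in\R$ is a unit value. A \emph{test} is a finite set of offers. It always includes the empty offer of cost zero. For prices $X$, a set of blocks $I$ and $\lambda>0$, let
\[
u_\lambda(X,I)=\max_\sigma\Big\{\sum_{(e,y,w)\in\sigma:\ e\text{ in a block of }I}y\,(w-X_e)^+-\lambda c_\sigma\Big\}.
\]
Write $u_\lambda(X)=u_\lambda(X,J)$ and $G_\lambda(X)=\E\,u_\lambda(X)$. The function $u$ is nonnegative, convex in $X$, nonincreasing in $X$ and $\lambda$, and nondecreasing in $I$. Splitting the cost of the best offer gives
\begin{equation}\label{eq:sub}
u_{\lambda+\lambda'}(X,I\cup I')\le u_\lambda(X,I)+u_{\lambda'}(X,I').
\end{equation}
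We scale a test by scaling all quantities and costs. We add two tests by concatenating each offer of one with each offer of the other and adding their costs. Under these operations $u_\lambda(X,I)$ is additive and positively homogeneous in the test.

\begin{lem}\label{lem:comp}
Let $\alpha\ge1$, and let $Y_k$, $k\in K$, be independent bounded random price vectors.
\begin{enumerate}
\item[(a)] Let a random plan $S\in\cF$ be drawn on the basis of independent finite-valued signals $\xi_k$. Let $y_k(\xi_k)$ be the usage given $\xi_k$, and let $P_k\in\R$. Given functions $w(\xi)\in\R^{E_k}$ and $c(\xi)\ge0$, form the test with one offer $\sigma_\xi$ per signal value, with terms $(e,y_{ke}(\xi),w_e(\xi))$ and cost $c(\xi)$. Suppose that, for all $k$, $w$ and $c$,
\begin{equation}\label{eq:hyp}
\E[y_k\cdot w-c]-P_k\le\alpha\,G_{1/\alpha}(Y_k).
\end{equation}
Then $\E\,v(S)-\sum_kP_k\le\alpha^d\,\E Z(Y)$.
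\item[(b)] If the $X_k$ are independent and bounded, and $G_1(X_k)\le\alpha G_{1/\alpha}(Y_k)$ for all $k$ and all tests, then $\E Z(X)\le\alpha^d\,\E Z(Y)$.
\end{enumerate}
\end{lem}
\begin{pf}
(a) Rounding $Y$ down to a fine grid preserves \eqref{eq:hyp}, so by continuity we may assume that $Y$ is finite-valued. Fix $k$, and let $q$ be the law of its signal. A \emph{selection} observes $Y_k$ and randomly outputs either nothing or a pair $(\xi,M)$ with $M\subseteq E_k$. Associate with it
\[
m(\xi)=\Pr(\xi\text{ is output}),\quad n_e(\xi)=y_e(\xi)\Pr(\xi\text{ is output},\ e\in M),\quad\gamma=\E\sum_{e\in M}y_e(\xi)Y_{ke}.
\]
These vectors form a polytope. We claim that some selection satisfies
\begin{equation}\label{eq:target}
m\le q,\qquad n_e(\xi)=q(\xi)y_e(\xi)/\alpha\ \text{ for all }e,\xi,\qquad\gamma\le P_k/\alpha .
\end{equation}
Otherwise, strict separation gives $w$, $c\ge0$ and $\mu\ge0$ with
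\[
\max_{\text{selections}}\Big(w\cdot n-\frac{c\cdot m}{\alpha}-\mu\gamma\Big)<\frac1\alpha\big(\E[y\cdot w-c]-\mu P_k\big).
\]
The polytope is bounded, so we can make $\mu$ positive and then scale it to $1$. The left side is then $G_{1/\alpha}(Y_k)$, which contradicts \eqref{eq:hyp}.

Replace the output ``nothing'' by pairs $(\xi,\emptyset)$ so that $m=q$. Then $\Pr(e\in M\mid\xi)=1/\alpha$ whenever $y_e(\xi)>0$. Run these selections independently for all carriers, and draw $S$ from the selected signals. Keep $e\in S$ if $e\in M_k$ for all $k\in K_e$ and an independent coin of probability $\alpha^{|K_e|-d}$ succeeds. The kept routes form a feasible plan.

Given the signals, the pairs $(Y_k,M_k)$ are independent of each other and of $S$. So the kept routes have expected revenue $\alpha^{-d}\E v(S)$, and their expected $Y_k$-price is $\alpha^{1-d}\gamma\le\alpha^{-d}P_k$. This proves (a).

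(b) Let $\xi_k$ be the cell of a fine grid that contains $X_k$, and let $\bar X_k=\E[X_k\mid\xi_k]$. Let $S$ be optimal for $\bar X$, and set $P_k=\E[y_k\cdot\bar X_k]$. The left side of \eqref{eq:hyp} is at most $G_1(\bar X_k)$, which is at most $G_1(X_k)$ by convexity. Apply (a) and refine the grid.
\end{pf}

\subsection{Bounds for one carrier}
Fix a carrier, a test and $\lambda>0$. Let $B$ be any positive number with $B\ge G_\lambda(\Psi)$. A bound on an expectation that holds for all such $B$ holds in the limit with $B=G_\lambda(\Psi)$.

An \emph{item} is a payment together with a lottery over offers, from which some terms may have been removed. Its profit is the expectation of $\sum yw-\lambda c_\sigma$ minus the payment. Its utility to the carrier is the payment minus the expectation of $\sum yx_e$. A \emph{menu} is a finite set of items, from which the carrier takes a best one or nothing. The resulting quantities and payments satisfy \eqref{eq:IC}. By Lemma~\ref{lem:dual},
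\begin{equation}\label{eq:menu}
\text{every menu has expected profit at most }B.
\end{equation}
Let $g^\lambda_j=u_\lambda(x,\{j\})$, which is a function of the pair $(j,t_j)$. Let $N_\lambda=\min_ju_\lambda(x,J\setminus\{j\})$. The \emph{mass} of a set of pairs $(j,s)$ is the sum of their probabilities $f_j(s)$.

\begin{lem}\label{lem:one}
\begin{enumerate}\item[]
\item[(i)] $\Pr(u_\lambda(x)\ge z)\le B/z$ for $z>0$. The mass $\mu(z)$ of the pairs with $g^\lambda>z$ satisfies $\mu(2B)\le\ln2$, and $\mu(z)\le2B/z$ for $z\ge2B$.
\item[(ii)] $\E N_{2\lambda}\le2\int_0^\infty\Pr(u_\lambda(x)>z)^2\,dz\le4B$.
\item[(iii)] For each block $j$, let a set $A_j\subseteq T_j$ and a menu with terms only in block $j$ be drawn jointly, independently of $t_j$. Let $\pi_j$ be the profit of a best choice of $t_j$ from this menu. If $\sum_j\Pr(t_j\in A_j)\le1$, then $\sum_j\E[\pi_j\one(t_j\in A_j)]\le4B$.
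\end{enumerate}
\end{lem}
\begin{pf}
(i) List every offer with every subset of its terms, at the payment $\sum yw-\lambda c_\sigma-z$. We call this \emph{selling the test at price $z$}. Every item has profit $z$, and the carrier takes one when $u_\lambda(x)\ge z$. Now \eqref{eq:menu} gives the first bound. By independence, $1-e^{-\mu(z)}\le\Pr(\max_jg_j^\lambda>z)\le B/z$, which gives the other two.

(ii) Order the blocks, and let $j$ be the first index with $u_\lambda(x,\{1,\dots,j\})>z$. If there is none, then $N_{2\lambda}\le z$. Otherwise \eqref{eq:sub} gives $N_{2\lambda}\le z+u_\lambda(x,\{j+1,j+2,\dots\})$. The event that $j$ is the first index is independent of the later blocks. Hence $\Pr(N_{2\lambda}>2z)\le\Pr(u_\lambda(x)>z)^2$. Integrate and use (i).

(iii) The sum is unchanged if the draws for different blocks are made independent of each other and of $t$. Delete all items of profit at most $2B$. Let $\pi_j'$ be the profit of a best choice of $t_j$ from what remains of menu $j$, keeping the old choice if it survives. Then
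\[
\pi_j\one(t_j\in A_j)\le2B\,\one(t_j\in A_j)+\pi_j'.
\]
Offer the union of the remaining menus. The carrier can take the best of the items it chose block by block. The profit exceeds $2B$ whenever some $\pi_j'>0$, so this event has probability at most $1/2$ by \eqref{eq:menu}. If $j$ is the only block with $\pi_j'>0$, the profit is $\pi_j'$. Independence and \eqref{eq:menu} now give $\frac12\sum_j\E\pi_j'\le B$, and the claim follows.
\end{pf}

Applying \eqref{eq:sub} at the block that attains $N_{2\lambda}$, we get for every set $I$ of blocks
\begin{equation}\label{eq:split}
u_{2\lambda+\lambda'}(x,I)\le N_{2\lambda}+\max_{j\in I}g_j^{\lambda'},
\end{equation}
where an empty maximum is zero.

\subsection{One ranking for all tests}
For a single test it is natural to rank the pairs by $g^\lambda$. However, the tests in Lemma~\ref{lem:comp} depend on the solution of $(HC)$, and hence on the ranking. We therefore need a ranking that does not depend on the test.

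\begin{lem}\label{lem:rank}
Fix $\lambda>0$. Each carrier has a ranking such that $\E\,u_{5\lambda}(x,J\setminus\{j^*\})\le38\,G_\lambda(\Psi)$ for every test.
\end{lem}
\begin{pf}
For a ranking $\rho$, let $\psi_\rho(j,s)$ be the smaller of $1$ and the mass of the pairs ranked at or above $(j,s)$. Let $\zeta$ be independent and uniform on $(0,1)$, and put
\[
I_\rho=\{j:\psi_\rho(j,t_j)\ge\zeta\},\qquad D_\rho=\E\,u_{3\lambda}(x,I_\rho).
\]

\emph{Step 1: one test.} Rank the pairs by decreasing $g^\lambda$. A pair with $g^\lambda>z$ has $\psi_\rho\le\mu(z)$. For $z\ge2B$ it follows that $\Pr(\max_{j\in I_\rho}g^\lambda_j>z)\le\mu(z)^2\le4B^2/z^2$. So this maximum has mean at most $4B$. By \eqref{eq:split} and Lemma~\ref{lem:one}(ii), $D_\rho\le8B$.

\emph{Step 2: a random ranking for all tests.} As the test varies, the vectors $(D_\rho-8G_\lambda(\Psi))_\rho$ form a convex cone. By Step 1 it misses the open positive orthant. Separating the two gives a distribution on rankings with $\E_\rho D_\rho\le8G_\lambda(\Psi)$ for every test. Put $\bar\psi=\E_\rho\psi_\rho$.

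Take any test and write $g=g^{3\lambda}\le g^\lambda$. With probability at least $1/2$, no block other than $j$ has $g>2B$. This event is independent of $t_j$, $\rho$ and $\zeta$. Therefore
\begin{equation}\label{eq:tail}
\frac12\sum_{(j,s):\,g_j(s)>2B}f_j(s)\,g_j(s)\,\bar\psi(j,s)\ \le\ \E\max_{j\in I_\rho}g_j\ \le\ \E_\rho D_\rho\ \le\ 8B .
\end{equation}

\emph{Step 3: a deterministic ranking.} Let $\rho^*$ rank the pairs by $\bar\psi$, with the smallest value highest. Fix a pair $(j,s)$. Let $Q$ be the set of pairs at or above it in $\rho^*$, and let $\nu$ be the mass of $Q$. For every $\rho$, listing $Q$ in the order $\rho$ shows that
\[
\sum_Qf\psi_\rho\ \ge\ \int_0^\nu\min\{1,z\}\,dz\ \ge\ \frac\nu2\min\{1,\nu\}.
\]
Average over $\rho$ and use $\bar\psi\le\bar\psi(j,s)$ on $Q$. This gives $\psi_{\rho^*}(j,s)\le2\bar\psi(j,s)$.

Under $\rho^*$, a union bound gives $\Pr(j\ne j^*\mid t_j=s)\le\psi_{\rho^*}(j,s)$. By \eqref{eq:tail}, $\E\max_{j\ne j^*}g_j\le2B+32B$. Inequality \eqref{eq:split} with $\lambda'=3\lambda$ adds at most $4B$.
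\end{pf}

\subsection{Strength of the relaxation}
\begin{pf}[Proof of Theorem~\ref{thm:main}]
Use the rankings of Lemma~\ref{lem:rank} with $\lambda=1/6$, and take an optimal solution of $(HC)$. We apply Lemma~\ref{lem:comp}(a) with $\xi_k=t_k$ and $Y=\Psi$. Let $P_k$ be the expected amount charged for carrier $k$ in the objective, so that $V=\E v(S)-\sum_kP_k$. Given $w$ and $c$, the left side of \eqref{eq:hyp} equals
\[
\E\Big[\sum_{e\in E_k\setminus E_{kj^*}}y_e(w_e-x_e)-\tfrac56c\Big]+\E\Big[\sum_{e\in E_{kj^*}}y_ew_e-\tfrac16c-p(j^*,A_{j^*},t_{j^*})\Big].
\]
The first term is at most $38B$ by Lemma~\ref{lem:rank}.

For the second, attach to each $(j,A)$ a menu with one item for each $s\in A$. The item pays $p(j,A,s)$. Its lottery draws $t_{-j}$ conditionally on $A_j=A$, and takes the offer $\sigma_{(s,t_{-j})}$ restricted to block $j$. Its expected quantities are $\bar y(j,A,s)$, so by \eqref{eq:HC} it is a best choice for $s$. The second term is therefore $\sum_j\E[\pi_j\one(t_j\in A_j)]$. Exactly one block is hidden, so $\sum_j\Pr(t_j\in A_j)=1$, and Lemma~\ref{lem:one}(iii) bounds this term by $4B$.

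The total is at most $42\,G_{1/6}(\Psi_k)\le42\,G_{1/42}(\Psi_k)$. Hence $V\le42^d\,\E Z(\Psi)=42^d\,\OPT$.
\end{pf}

The same tools bound the error of the perfect-information model.

\begin{cor}\label{cor:log}
If every scenario of every block has probability at least $1/L$, then
\[
\OPT\le\E Z(x)\le(5+\ln L)^d\,\OPT.
\]
\end{cor}
\begin{pf}
The first inequality holds because expected payments cover expected costs. For the second, let $\lambda=1/3$. By Lemma~\ref{lem:one}(i), $\max_jg_j^\lambda$ has tail at most $B/z$. Its largest value has probability at least $1/L$, and so is at most $BL$. Its mean is therefore at most $B(1+\ln L)$. By \eqref{eq:split}, $G_1(x)\le(5+\ln L)G_{1/3}(\Psi)$. Apply Lemma~\ref{lem:comp}(b).
\end{pf}

Example~\ref{ex:one} shows that no constant factor is possible if nothing is hidden. The next example shows that the factor must be exponential in $d$, and that closure under subsets cannot be dropped.

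\begin{example}
Each of $d$ carriers has two blocks, with independent prices uniform on $\{0,1\}$. A route uses one block of each carrier, all $2^d$ routes have revenue $v$, and a plan has at most one route.

Under any ranking, $(HC)$ can use the hidden block at payment $0$ when its price is $0$, and the other block otherwise. This costs $1/4$ per carrier, so $V\ge v-d/4$.

In a contract, let $\beta$ be the probability of service when a given carrier reports $(1,1)$. Every type can send this report, so the carrier's expected rent is at least $\beta/2$ and its expected payment is at least $3\beta/4$. Hence $\OPT\le\E(v-3N)^+$, where $N\sim\mathrm{Bin}(d,1/4)$ counts the carriers of type $(1,1)$. For $v=d/2$, Hoeffding's inequality gives $\OPT\le2e^{-d/72}V$.

If instead $d=1$, $v=3/4$ and service is mandatory, then $\beta=1$. So $\OPT\le0$, while $V\ge1/2$.
\end{example}

\section{Explicit single-level formulations}\label{sec:expl}

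\subsection{A MILP for allocation in advance}
Consider the MCFOD without side constraints, with hub-to-hub commodities removed as in \citet{FLZ}. Suppose that the allocation $a$ of carriers to nodes is chosen before any price is quoted. Let $\OPT(a)$ be the optimal profit under $a$.

Group the routes by their commodity and their first-leg and third-leg carriers. For a route $e$ of commodity $r$, the variable $y_e(\mathbf s)\ge0$ is the probability of using $e$ when its carriers have the scenarios $\mathbf s$ for $r$. The tuple $\mathbf s$ has at most two entries. Let $\bar y_{kr}(s)$ be the vector of expectations $\E[y_e\mid t_{kr}=s]$, $e\in E_{kr}$, which is linear in $y$. The variable $U_{kr}(s)\ge0$ is a rent, and $\eta_k\ge0$.
\begin{align}
(MR)\quad\max\ &\sum_{e\in E}\E\Big[y_e\Big(v_e-\sum_{k\in K_e}x_{ke}\Big)\Big]-\sum_{k\in K}\Big(\eta_k+\sum_{r\in R}\E\,(U_{kr}-\eta_k)^+\Big)\nonumber\\
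\text{s.t. }\ &\sum_{k\in K}a_{ik}\le1,\quad a_{ik}\in\{0,1\}\qquad\text{for each non-hub node }i,\nonumber\\
&\sum_{e\in\Gamma}y_e(\mathbf s)\le a_{ik}\qquad\text{for each }\mathbf s\text{ and each group }\Gamma\text{ that uses }k\text{ at }i,\nonumber\\
&U_{kr}(s)\ge U_{kr}(s')+\bar y_{kr}(s')\cdot\big(x_{kr}(s')-x_{kr}(s)\big)\qquad\text{for all }k,r,s,s'.\label{eq:MR}
\end{align}
After linearizing the positive parts, this is a MILP of polynomial size. With $U\ge0$, constraints \eqref{eq:MR} are \eqref{eq:IC} for one commodity, with payment $\bar y\cdot x+U$. Separate contracts would pay a carrier the \emph{sum} of its rents. The objective instead charges a standard linear bound on their \emph{maximum}. Let $M(a)$ be the value of $(MR)$ with $a$ fixed.

\begin{thm}\label{thm:milp}
In the MCFOD without side constraints, every allocation $a$ chosen in advance satisfies $\OPT(a)/25\le M(a)\le100\,\OPT(a)$. In particular, an allocation that is optimal for $(MR)$ is within a factor $2500$ of the best allocation chosen in advance.
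\end{thm}
\begin{pf}
With $a$ fixed, $\cF$ is a product over commodities. In the proof of Lemma~\ref{lem:comp}(a) we may then let a selection output a separate pair $(\xi^r,M^r)$ for each $r$, with $M^r\subseteq E_{kr}$. We impose the first two conditions of \eqref{eq:target} for each $r$, and the third on the total price. The route of $r$ is taken from a plan drawn with the signals $\xi^r$. The proof is otherwise unchanged. It thus suffices to check \eqref{eq:hyp} with $c=\sum_rc_r$, for the sum over $r$ of the tests whose offers are the $\sigma_\xi$ restricted to block $r$, with costs $c_r(\xi)\ge0$. For such a test, $u_1(x,I)=\sum_{r\in I}g_r$, where $g_r=g_r^1$.

\emph{Upper bound on $M(a)$.} Take an optimal solution for the given $a$, with $\xi_k=t_k$, $Y=\Psi$ and $\lambda=1/2$. Let $P_k$ be the expected cost of $k$ plus its rent term. The sets $A_r=\{s:g_r(s)>2B\}$ have total mass at most $1$. The rent term is therefore at least $\sum_r\E[U_{kr}\one(t_r\in A_r)]$. So the left side of \eqref{eq:hyp} is at most
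\[
\E\sum_rg_r\one(g_r\le2B)+\sum_r\E[\pi_r\one(t_r\in A_r)].
\]
Here $\pi_r$ refers to the menu whose item for $s$ pays $\bar y\cdot x+U$ and draws the offer of block $r$ conditionally on $t_r=s$. This item is a best choice by \eqref{eq:MR}. The first sum is at most $\E N_1+2B\le6B$, and the second is at most $4B$ by Lemma~\ref{lem:one}(iii). So \eqref{eq:hyp} holds with $\alpha=10$.

\emph{Lower bound on $M(a)$.} The least value of the rent term over $\eta_k$ equals the maximum of $\sum_r\E[\theta_{kr}U_{kr}]$ over functions $\theta_{kr}:T_{kr}\to[0,1]$ with $\sum_r\E\theta_{kr}\le1$. Dualizing as in Lemma~\ref{lem:dual} gives such functions $\theta$ and prices $Y_{kr}(t_{kr})$ with $\E Z(Y)=M(a)$. Moreover,
\[
\E[\bar y\cdot Y_{kr}]\le\E[\bar y\cdot x_{kr}+\theta_{kr}U]\qquad\text{whenever }U\ge0\text{ and }(\bar y,U)\text{ satisfies \eqref{eq:MR}}.
\]
Fix $k$ and a test of the above form. Put $\lambda=1$, $H_r=\E u_1(Y_k,\{r\})$ and $H=\sum_rH_r=G_1(Y_k)$. Every menu on block $r$, with profit $\pi_r$ and utility $U$, then satisfies $\E[\pi_r+(1-\theta_r)U]\le H_r$. This has three consequences:
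\[
\E[(1-\theta_r)g_r]\le H_r,\qquad z\Pr(g_r\ge z)\le H_r,\qquad\E\,\pi_r^+\le H_r .
\]
The first two come from selling the test of block $r$ at prices $0$ and $z$. The third comes from deleting the items of negative profit.

Now take an optimal contract, with $\xi_k=t_k$ and $P_k=\E p_k$. Call a pair \emph{marked} if $\theta\ge1/2$. The marked pairs have mass at most $2$. Let $r^*$ be a block of largest $g_r$ among those whose realized pair is marked, if there is one. For fixed $t_{-r}$, the contract with the true costs of the other blocks subtracted from its payments is a menu on block $r$. If no block is marked, we use only that payments cover costs. By the third consequence, the left side of \eqref{eq:hyp} is at most $H+\E\sum_{r\ne r^*}g_r$.

Unmarked pairs contribute at most $2H$ to this sum, by the first consequence. A marked pair of value $z>0$ contributes only if another block has value at least $z$, which has probability at most $H/z$. So marked pairs also contribute at most $2H$. Thus \eqref{eq:hyp} holds with $\alpha=5$.
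\end{pf}

\subsection{A convex formulation for independent leg prices}
We return to a general family $\cF$. Suppose that the blocks are \emph{scalar}: block $j$ has one random unit price $x_j$, and each of its routes costs a fixed nonnegative multiple of $x_j$. In the MCFOD this holds, with legs as blocks, if all leg prices are independent and the two legs of each route belong to different carriers.

Write $x_j=x_j(q_j)$, where $x_j(\cdot)$ is the left-continuous quantile function and the $q_j$ are independent and uniform on $(0,1)$. The ironed virtual price $\varphi_j(q)$ is the slope of the greatest convex minorant of $q\,x_j(q)$. It is a function of the price, and $\varphi_j\ge x_j$. We use two facts from \citet{Myerson}, in procurement form.
\begin{enumerate}
\item[(M1)] Let $A$ consist of the prices below some threshold. If quantities $y\ge0$ and payments $p$ satisfy \eqref{eq:IC} on $A$, then $\E[p\one_A]\ge\E[y\varphi_j\one_A]$.
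\item[(M2)] If $y\ge0$ is a nonincreasing function of $\varphi_j$, then some payments satisfy \eqref{eq:IC}, vanish where $y$ does, and have mean $\E[y\varphi_j]$.
\end{enumerate}

Let $m$ be the total number of blocks. Let $\mathcal T$ be the set of vectors $\tau$ with $\tau_j\ge1/(4m)$ for all $j$ and $\sum_{j\in J_k}\tau_j\le1$ for all $k$. With further independent uniform variables $\zeta_k\in(0,1)$, define the unit prices
\[
\Phi^\tau_j=x_j+\min\Big\{1,\frac{\zeta_k\tau_j}{q_j}\Big\}\,(\varphi_j-x_j),\quad j\in J_k,\qquad\text{and}\qquad W(\tau)=\E Z(\Phi^\tau).
\]
These prices are concave in $\tau$, and $Z$ is convex and nonincreasing, so $W$ is convex.

\begin{thm}\label{thm:formula}
With scalar blocks, $\ 5^{-d}\,\OPT\le\min_{\tau\in\mathcal T}W(\tau)\le14^{\,d}\,\OPT$.
\end{thm}
\begin{pf}
\emph{Upper bound.} Fix a carrier and a test, and let $\lambda=1/3$. Write $g_j(z)$ for $g^\lambda_j$ at unit price $z$. Let $A_j=\{x_j:g_j(x_j)>2B\}$ and $\tau_j=\Pr(A_j)$, so that $\sum_j\tau_j\le\ln2$. Since $\Phi^\tau\ge x$, inequality \eqref{eq:sub} gives $u_1(\Phi^\tau)\le N_{2\lambda}+\max_jg_j(\Phi^\tau_j)$. Distinguishing the cases $q_j\le\zeta\tau_j$, $\zeta\tau_j<q_j\le\tau_j$ and $q_j>\tau_j$, we get
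\[
\E\max_jg_j(\Phi^\tau_j)\le2B+\sum_j\E\big[g_j(\varphi_j)\one(g_j(\varphi_j)>2B)\big]+\sum_j\int_0^{\tau_j}\frac q{\tau_j}\,g_j(x_j(q))\,dq .
\]
For the first sum, choose the offer and terms that attain $g_j(\varphi_j)$ when this value exceeds $2B$, and nothing otherwise. The quantity is nonincreasing in $\varphi_j$ and vanishes outside $A_j$. By (M2), the $j$th summand is the profit of a menu on $A_j$. In the second sum, the $j$th summand is at most $\max_{q\le\tau_j}q\,g_j(x_j(q))$. This amount is earned on $A_j$ by selling the test, restricted to block $j$, at one price. By Lemma~\ref{lem:one}(iii), each sum is at most $4B$.

Hence $G_1(\Phi^\tau)\le14\,G_{1/3}(\Psi)$. Adding $1/(4m)$ to each $\tau_j$ meets the constraints of $\mathcal T$ and only raises prices. The difference of the two sides is convex and continuous in $\tau$, and linear in the test. By the minimax theorem \citep{Fan}, one $\tau$ works for all tests. Apply Lemma~\ref{lem:comp}(b).

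\emph{Lower bound.} Fix $\tau\in\mathcal T$. For one block and fixed $\zeta$, put $\delta=\zeta\tau_j$ and drop the index $j$. We first show that, for every $w$,
\begin{equation}\label{eq:hinge}
\int_0^1(w-\Phi(q))^+dq\ \ge\ \int_\delta^1(w-x(q))^+dq .
\end{equation}
We may assume that $\hat q=\Pr(x\le w)>\delta$. From $\int_0^q\varphi\le q\,x(q)$ we get $\int_0^q(\varphi-x)\le\int_{(0,q)}q'\,dx(q')$. The weight $\min\{1,\delta/q\}\one(q\le\hat q)$ is a mixture of indicators of initial intervals. Therefore
\[
\int_0^{\hat q}(\Phi-x)\,dq\le\int_{(0,\hat q)}\min\{q,\delta\}\,dx(q)=\int_0^\delta\big(x(\hat q)-x(q)\big)dq\le\int_0^\delta(w-x(q))\,dq .
\]
Subtracting this from $\int_0^{\hat q}(w-x)\,dq$ proves \eqref{eq:hinge}.

As a function of one unit price $z$, $u_\lambda$ equals its value without that block plus a nonnegative combination of functions $(w-z)^+$. Applying \eqref{eq:hinge} to one block at a time gives $G_\lambda(\Phi^\tau)\ge\E\,u_\lambda(x,\{j:q_j>\zeta\tau_j\})$. Given $\zeta$, some block is missing from this set with probability at most $\zeta$. So, by the first inequality of Lemma~\ref{lem:one}(ii),
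\begin{equation}\label{eq:sq}
G_\lambda(\Phi^\tau)\ge\int_0^\infty\!\!\int_0^1\big(\Pr(u_\lambda(x)>z)-\zeta\big)^+d\zeta\,dz=\frac12\int_0^\infty\Pr(u_\lambda(x)>z)^2dz\ge\frac14\E N_{2\lambda}.
\end{equation}

Now take an optimal contract, with $\xi_k=t_k$ and $P_k=\E p_k$, and a test as in Lemma~\ref{lem:comp}(a). Let $j^\circ$ be the first block that attains $N_{1/2}$. Lowering $x_j$ leaves $u_{1/2}(x,J\setminus\{j\})$ unchanged and does not lower the other terms of this minimum. So, for fixed $t_{-j}$, the prices with $j^\circ=j$ are those below a threshold. Apply (M1) to the payments net of the true costs of the other blocks. It shows that $P_k$ is at least the expected cost of the usage when block $j^\circ$ is priced at $\varphi$ and all other blocks at $x$. By $\Phi^\tau\le\varphi$ and \eqref{eq:sq}, the left side of \eqref{eq:hyp} is at most
\[
\E N_{1/2}+G_{1/2}(\varphi)\le4G_{1/4}(\Phi^\tau)+G_{1/2}(\Phi^\tau)\le5\,G_{1/5}(\Phi^\tau).
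\]
Lemma~\ref{lem:comp}(a) gives $\OPT\le5^dW(\tau)$.
\end{pf}

\begin{rem}
Let $\bar v=\max_{S\in\cF}v(S)$. Sampling $(q,\zeta)$ and solving $Z$ once gives an unbiased subgradient of $W$. The derivative of $\Phi^\tau_j$ in $\tau_j$ is at most $4m\,\Phi^\tau_j$, and an optimal plan has total price at most $\bar v$. So the subgradient has norm at most $4m\bar v$. Projected stochastic subgradient descent \citep{NJLS} therefore minimizes $W$ to expected additive error $\varepsilon\bar v$ with $O(m^3/\varepsilon^2)$ solutions of the deterministic problem.
\end{rem}

\section{Conclusions}\label{sec:concl}
With perfect information, the leader of the MCFOD buys every leg at its reservation price. With private prices that are independent across carriers and commodities, the same accounting gives the optimal profit up to a constant, provided that incentive constraints are kept for one suitably chosen commodity per carrier. Which commodity this is depends on the realized prices. The constant does not depend on the network, on the correlation within a commodity, or on any side constraints that allow routes to be dropped.

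The following questions remain open.
\begin{itemize}
\item Can the rankings of Theorem~\ref{thm:main} be found with polynomially many solutions of the deterministic problem? Can a contract that earns a constant fraction of $V$?
\item For two legs, the worst ratio between the perfect-information profit and $\OPT$ lies between $\ln L$ and $(5+\ln L)^2$. What is its order?
\item What are the best constants, and how close are $(MR)$ and $W$ to the optimum on benchmark instances?
\end{itemize}

\end{document}
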